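# An over-relaxed two-block Gauss-Seidel algorithm and the exact deterministic complexity of high-dimensional regularized least-squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least-squares problems with an ℓ₁ penalty are commonly solved by methods that use one product with $A$, one with $A^T$ and one shrinkage step per iteration. We determine the smallest objective error that $N$ such iterations can guarantee deterministically in high dimension. If $\|A\|^2\le c$ and the starting point is an arbitrary point within Euclidean distance $R$ of a solution, this error is $\frac12cR^2\tan^2\frac{\pi}{4N+2}$. When a ridge term is added, it is given by Jacobi elliptic functions.

The bound is attained by an over-relaxed two-block Gauss-Seidel algorithm that needs $c$ and $N$ in advance. The algorithm handles any convex regularizer and any convex loss with 1-Lipschitz gradient, given their proximal maps. We prove two matching lower bounds. The first holds for the ℓ₁ penalty and counts only products with $A^T$. The second holds over general convex regularizers and counts only proximal steps, all linear algebra being free. With a ridge term, another choice of parameters gives exactly the Chebyshev error bound of linear systems, for every convex regularizer.

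**Keywords** Gauss-Seidel Algorithm, ℓ₁-regularized least-squares, Exact Complexity, Chebyshev Iteration, Elliptic Functions.

## 1 Introduction

We consider the ℓ₁-regularized least-squares problem

$$\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-b\|^2+\lambda\|x\|_1, \tag{1}$$

where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $\lambda>0$, and $\|\cdot\|$ is the Euclidean or spectral norm. It is a special case of

$$\min_{x\in\mathbb R^n}\ F(x)=\ell(Ax)+\frac\mu2\|x\|^2+h(x), \tag{2}$$

where $\ell$ is convex with 1-Lipschitz gradient, $\mu\ge0$, and $h$ is proper, closed and convex. Problem (2) also covers the elastic net, constrained least-squares and sparse logistic regression. Throughout, $c>0$ is a known bound on $\|A\|^2$, a solution $x^\star$ exists, and $R\ge\|x^0-x^\star\|$ for the starting point $x^0$.

Porcelli and Rinaldi [20] obtained the iterative shrinkage-thresholding algorithm for (1) as a two-block Gauss-Seidel method on an exact penalty function with parameter $c$, and added a variable fixing rule. Their experiments show that the speed depends strongly on the penalty parameter. They also suggest carrying their strategy over to the accelerated methods FISTA [2] and TwIST [3]. This leads to a basic question: how fast can a method be if its iterations cost as much as theirs?

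Two neighbouring questions have exact answers. For least-squares with no regularizer, Nemirovsky [15] showed that the best guarantee after $N$ steps is $cR^2/(2(2N+1)^2)$. In the positive definite case the optimal method is the Chebyshev iteration [11].

If instead the smooth term is an arbitrary convex function known through its gradients, optimal methods and matching lower bounds are given in [14, 7] and, under strong convexity, in [21, 8]. With a regularizer, the optimal method in that model is OptISTA [13]. Its error is asymptotic to $cR^2/N^2$, half that of FISTA. These lower bounds use non-quadratic smooth terms, so they do not apply to (1).

For Problem (2), primal-dual methods [5, 6] have the right order of convergence. Lower bounds of the same order are known for bilinear saddle problems [19] and for quadratics on a ball [4], with gaps in the constants. The asymptotic Chebyshev factor is reached by Peaceman-Rachford splitting [10], at the price of a linear solve per iteration. Two-step methods such as TwIST and the method of [22] are modelled on linear iterations. To our knowledge, none has been shown to satisfy the exact Chebyshev bound in the presence of a nonsmooth term. The recent $O(N^{-3})$ rate of [18] is measured against an ℓ₁ radius, so it concerns a different problem class.

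In this paper we answer the question exactly. We define an explicit constant $\Gamma_N=\Gamma_N(c,\mu)$ and give an algorithm for Problem (2) whose error after $N$ iterations is at most $\Gamma_NR^2$. We then show that, in sufficiently high dimension, no deterministic method has a better guarantee, already for the least-squares loss. For $\mu=0$,

$$\Gamma_N=\frac c2\tan^2\frac{\pi}{4N+2}\sim\frac{\pi^2c}{32N^2}.$$

The order $N^{-2}$ is thus unchanged. Asymptotically, the error bound is smaller than that of OptISTA by the factor $32/\pi^2$, and the nonsmooth term costs exactly a factor $\pi^2/4$ over plain least-squares. For $\mu>0$ and $q=\mu/(c+\mu)$, the asymptotic factor per iteration is $\big((1-\sqrt q)/(1+\sqrt q)\big)^2$. The best factor in the gradient model is $(1-\sqrt q)^2$ [8], which requires about twice as many iterations when $q$ is small.

Several ingredients come from earlier work. The metric $cI-A^TA$ is implicit in the penalty function of [20], and it also links primal-dual methods to Douglas-Rachford splitting [17]. Over-relaxed and variable-step primal-dual iterations appear in [6]. Our parameters come from a Poncelet polygon, parametrized by elliptic functions as in Jacobi [12]. The lower bounds use the adaptive rotations of Nemirovsky and Yudin [16]. The parameter rules, the worst-case function and the exact agreement of the bounds are the contributions of this paper.

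Section 2 reformulates the problem and defines $\Gamma_N$. Section 3 presents the algorithm with its two parameter rules, and derives a safe variable fixing test. The lower bounds are proved in Section 4, and Section 5 contains final remarks.

## 2 Problem formulation

A convex function with 1-Lipschitz gradient is a Moreau envelope [1, Theorem 18.15]. That is, there is a proper closed convex function $\chi$ such that

$$\ell(r)=\min_{s\in\mathbb R^m}\ \tfrac12\|r-s\|^2+\chi(s).$$

The minimum is attained at $s=r-\nabla\ell(r)$, and $\nabla\ell(r)\in\partial\chi(s)$. For least-squares, $\chi$ is the indicator function of $\{b\}$. Problem (2) is therefore equivalent to the two-block problem

$$\min_{x,s}\ \tfrac12\|Ax-s\|^2+\frac\mu2\|x\|^2+h(x)+\chi(s). \tag{3}$$

We fix a solution $x^\star$ and set

$$y^\star=\nabla\ell(Ax^\star),\qquad s^\star=Ax^\star-y^\star,\qquad p^\star=-A^Ty^\star-\mu x^\star. \tag{4}$$

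Then $(x^\star,s^\star)$ solves (3), $y^\star\in\partial\chi(s^\star)$ and $p^\star\in\partial h(x^\star)$.

### 2.1 Construction of a quadratic merit function

Let $B=cI-A^TA\succeq0$. The quadratic part of the exact penalty function in [20] can be written as

$$\tfrac12\|Az-b\|^2+\tfrac12(x-z)^TB(x-z).$$

Its Hessian in $z$ is $cI$, which is why minimization in $z$ reduces to shrinkage. We keep this feature and enlarge the state. For $d\in\{1,2\}$ and $\nu\ge0$, let

$$\Theta(W,u,v)=\|W\|_F^2+u^TBu+\nu\|v\|^2,\qquad W\in\mathbb R^{m\times d},\quad u,v\in\mathbb R^n,$$

where $\|\cdot\|_F$ is the Frobenius norm.

### 2.2 The constant $\Gamma_N$

Let $\mathrm{sn},\mathrm{cn},\mathrm{dn}$ be the Jacobi elliptic functions of modulus $\kappa\in[0,1)$ and quarter period $K$, and let $\kappa'=\sqrt{1-\kappa^2}$. We use the following standard facts [23, Chapter 22].

- The identities $\mathrm{cn}^2=1-\mathrm{sn}^2$, $\mathrm{dn}^2=1-\kappa^2\mathrm{sn}^2$ and $\mathrm{sn}'=\mathrm{cn}\,\mathrm{dn}$ hold.
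- On $[0,K]$, $\mathrm{sn}$ increases from 0 to 1, $\mathrm{cn}$ decreases from 1 to 0, and $\mathrm{dn}>0$.
- The functions $\mathrm{sn}$ and $\mathrm{dn}$ are symmetric about $K$.
- For $\kappa=0$ the three functions are $\sin,\cos,1$, and $K=\pi/2$. As $\kappa\to1$, $K=\log(4/\kappa')+o(1)$.

Given $N\ge1$, put $\theta=K/(2N+1)$, write $\mathrm{sn}_i=\mathrm{sn}(i\theta)$, and define $\mathrm{cn}_i,\mathrm{dn}_i$ likewise. With $D_i=1-\kappa^2\mathrm{sn}_1^2\mathrm{sn}_i^2>0$, the addition theorems give

$$\begin{aligned}
\tfrac12D_i(\mathrm{sn}_{i-1}+\mathrm{sn}_{i+1})&=\mathrm{cn}_1\mathrm{dn}_1\,\mathrm{sn}_i,\\
\tfrac12D_i(\mathrm{cn}_{i-1}+\mathrm{cn}_{i+1})&=\mathrm{cn}_1\,\mathrm{cn}_i,\\
\tfrac12D_i(\mathrm{dn}_{i-1}+\mathrm{dn}_{i+1})&=\mathrm{dn}_1\,\mathrm{dn}_i.
\end{aligned} \tag{5}$$

We choose the modulus so that

$$\mathrm{dn}_1^2=\frac{c}{c+\mu}, \tag{6}$$

and define

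$$t=\frac{\kappa'\,\mathrm{sn}_1}{\mathrm{cn}_1\mathrm{dn}_1}=\Big(\frac1{\mathrm{cn}_1^2}-\frac1{\mathrm{dn}_1^2}\Big)^{1/2},\qquad
\Gamma_N=\frac{ct^2}{2}=\frac12\Big(c\,\frac{\mathrm{sn}_1^2}{\mathrm{cn}_1^2}-\mu\Big). \tag{7}$$

**Proposition 1.** *Equation (6) has a solution $\kappa\in[0,1)$. If $\mu=0$, then $\Gamma_N=\frac c2\tan^2\frac\pi{4N+2}$. If $q=\mu/(c+\mu)>0$, then*

$$\lim_{N\to\infty}\Gamma_N^{1/N}=\Big(\frac{1-\sqrt q}{1+\sqrt q}\Big)^2.$$

*Proof.* Equation (6) reads $\kappa\,\mathrm{sn}\,\theta=\sqrt q$. The left side is continuous in $\kappa$ and vanishes only at $\kappa=0$. Since $\mathrm{sn}'\ge1-\mathrm{sn}^2$ on $[0,K]$, we have $\mathrm{sn}\,\theta\ge\tanh\theta$, so the left side tends to 1 as $\kappa\to1$. This proves the first two claims.

Let $q>0$ and $N\to\infty$. From $\theta\ge\mathrm{sn}\,\theta\ge\sqrt q$ we get $K\to\infty$. Hence $\kappa\to1$, $\mathrm{sn}\,\theta\to\sqrt q$ and $\theta\to\operatorname{artanh}\sqrt q$. Then $\log t=\log\kappa'+O(1)=-(2N+1)\theta+O(1)$, which gives the limit. □

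The upper and lower bounds below hold for every solution of (6), so $\Gamma_N$ does not depend on which one is chosen.

## 3 The over-relaxed two-block Gauss-Seidel algorithms

We first describe a scheme with free parameters and prove an identity for it. We then give one parameter rule for the objective value and one for the distance to the solution.

### 3.1 Basic scheme

The parameters are $\nu\ge0$ and sequences $X_k,Z_k\in\mathbb R^d$ and $\rho_k>0$, with $\|X_0\|=1$, $Z_0=0$ and $\rho_0=1$. For $k\ge1$ we write

$$\omega_k=X_k-X_{k-1},\qquad \eta_k=Z_k-Z_{k-1},\qquad \delta_k=\rho_k+\rho_{k-1},$$

$$\alpha_k=Z_k^T\omega_k,\qquad \beta_k=X_{k-1}^T\eta_k,\qquad \sigma_k=\alpha_1+\dots+\alpha_k,\qquad\sigma_0=0.$$

**Definition 1.** *The parameters are admissible if, for $k=1,\dots,N$, we have $\alpha_k>0$, $\eta_k\ne0$, $Z_{k-1}^T\eta_k\ge0$, $\|\omega_k\|=\delta_k$, and*

$$(X_{k-1}-Z_{k-1})^T\eta_k=\tfrac12\|\eta_k\|^2, \tag{8}$$

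$$(Z_k-X_{k-1})^T\omega_k=\delta_k\rho_{k-1}, \tag{9}$$

$$c\rho_k^2+\nu\sigma_k^2-2\mu\sigma_k=c. \tag{10}$$

Admissibility implies $\beta_k\ge\frac12\|\eta_k\|^2>0$. In Algorithm 1, each block minimizes over a half step and the state then takes the full step. This is over-relaxation with factor 2.

> **Algorithm 1** Over-relaxed two-block Gauss-Seidel
>
> **Require:** admissible parameters and $x^0\in\mathbb R^n$. Set $W^0=Ax^0X_0^T$, $u^0=x^0$, $v^0=0$.
>
> **for** $k=1,\dots,N$ **do**
>
> **Step 1.** Compute $s^k$ by solving
> $$\min_s\ \beta_k\chi(s)+\|W^{k-1}-\tfrac12s\eta_k^T\|_F^2,$$
> and set $V^k=W^{k-1}-s^k\eta_k^T$.
>
> **Step 2.** Compute $z^k$ by solving
> $$\min_z\ \alpha_kh(z)+\Theta\big(V^k+\tfrac12Az\omega_k^T,\ \tfrac12\delta_kz-u^{k-1},\ v^{k-1}+\tfrac12\alpha_kz\big).$$
>
> **Step 3.** Set $W^k=V^k+Az^k\omega_k^T$, $\ u^k=\delta_kz^k-u^{k-1}$, $\ v^k=v^{k-1}+\alpha_kz^k$.
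>
> **end for**
>
> **Return** $\bar x=v^N/\sigma_N$.

Both subproblems are strongly convex. Their solutions are characterized by the existence of $y^k\in\partial\chi(s^k)$ and $p^k\in\partial h(z^k)$ such that

$$\beta_ky^k+\tfrac12\|\eta_k\|^2s^k=W^{k-1}\eta_k, \tag{11}$$

$$\alpha_kp^k+\tfrac12(c\delta_k^2+\nu\alpha_k^2)z^k=c\delta_ku^{k-1}-\nu\alpha_kv^{k-1}-A^T(V^k\omega_k+\delta_kAu^{k-1}). \tag{12}$$

The function $\chi$ need not be formed. With $\vartheta_k=2\beta_k/\|\eta_k\|^2-1\ge0$, equation (11) is solved by

$$r=\operatorname{prox}_{\vartheta_k\ell}\big(2W^{k-1}\eta_k/\|\eta_k\|^2\big),\qquad y^k=\nabla\ell(r),\qquad s^k=r-y^k.$$

For least-squares we simply have $s^k=b$. Equation (12) is one proximal step for $h$, which for Problem (1) is a shrinkage.

The vector $Au^k$ can be updated from $Az^k$, and $Az^N$ is not needed for the output. Hence the algorithm uses $N$ products with $A$, $N$ products with $A^T$, and $N$ proximal steps for each of $\ell$ and $h$.

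For the analysis we compare $z^k,s^k,y^k,p^k$ with $x^\star,s^\star,y^\star,p^\star$, and the state with

$$W_\star^k=Ax^\star X_k^T-s^\star Z_k^T,\quad V_\star^k=Ax^\star X_{k-1}^T-s^\star Z_k^T,\quad u_\star^k=\rho_kx^\star,\quad v_\star^k=\sigma_kx^\star.$$

A tilde denotes the difference from the reference value, as in $\tilde z^k=z^k-x^\star$ and $\tilde W^k=W^k-W_\star^k$.

**Proposition 2.** *For admissible parameters and $k=0,\dots,N$,*

$$\Theta(\tilde W^k,\tilde u^k,\tilde v^k)+2\sum_{j=1}^k\Big[\alpha_j(\tilde p^j)^T\tilde z^j+\beta_j(\tilde y^j)^T\tilde s^j\Big]=c\|x^0-x^\star\|^2. \tag{13}$$

*Every term on the left is nonnegative. Moreover, $\Theta(\tilde V^k,\tilde u^{k-1},\tilde v^{k-1})\le c\|x^0-x^\star\|^2$ for $k\ge1$.*

*Proof.* The reference values satisfy the state updates of Steps 1 and 3. We check that they also satisfy (11) and (12). By (8) and (4),

$$W_\star^{k-1}\eta_k=\beta_kAx^\star-(\beta_k-\tfrac12\|\eta_k\|^2)s^\star=\beta_ky^\star+\tfrac12\|\eta_k\|^2s^\star,$$

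which is (11). By (9),

$$V_\star^k\omega_k+\delta_kAu_\star^{k-1}=\alpha_k(Ax^\star-s^\star)=\alpha_ky^\star.$$

Equation (10) also holds for $k=0$. Subtracting two consecutive instances gives

$$\tfrac12(c\delta_k^2+\nu\alpha_k^2)-c\delta_k\rho_{k-1}+\nu\alpha_k\sigma_{k-1}=\mu\alpha_k.$$

So (12) reduces to $\alpha_k(p^\star+\mu x^\star+A^Ty^\star)=0$, which holds by (4).

All these equations are linear, so the differences satisfy them as well. From (11),

$$\|\tilde V^k\|_F^2-\|\tilde W^{k-1}\|_F^2=-2(\tilde s^k)^T\big(\tilde W^{k-1}\eta_k-\tfrac12\|\eta_k\|^2\tilde s^k\big)=-2\beta_k(\tilde y^k)^T\tilde s^k.$$

From $\|\omega_k\|=\delta_k$, $A^TA+B=cI$ and (12),

$$\begin{aligned}
&\Theta(\tilde W^k,\tilde u^k,\tilde v^k)-\Theta(\tilde V^k,\tilde u^{k-1},\tilde v^{k-1})\\
&\quad=2(\tilde z^k)^T\big[A^T\tilde V^k\omega_k-\delta_kB\tilde u^{k-1}+\nu\alpha_k\tilde v^{k-1}+\tfrac12(c\delta_k^2+\nu\alpha_k^2)\tilde z^k\big]\\
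&\quad=-2\alpha_k(\tilde p^k)^T\tilde z^k.
\end{aligned}$$

Both increments are nonpositive because $\partial\chi$ and $\partial h$ are monotone. Since $\Theta(\tilde W^0,\tilde u^0,\tilde v^0)=c\|x^0-x^\star\|^2$, the claims follow. □

### 3.2 An optimal rule for the objective value

Let $\kappa$ satisfy (6). For $k=0,\dots,N$ define two points of the plane and a length:

$$C_k=\frac{(\mathrm{cn}_{2k},\ \kappa'\mathrm{sn}_{2k})}{\mathrm{dn}_{2k}},\qquad
P_k=\frac{(\mathrm{dn}_1\mathrm{cn}_{2k+1},\ \kappa'\mathrm{sn}_{2k+1})}{\mathrm{cn}_1\mathrm{dn}_{2k+1}},\qquad
r_k=\frac{\kappa'\mathrm{sn}_1}{\mathrm{cn}_1\mathrm{dn}_{2k+1}}.$$

Then $\|C_k\|=1$, $C_0=(1,0)$, $P_0=(1,t)$ and $r_0=t$.

Let $a_k$ be the first coordinate of $P_k$. The ratio $\mathrm{cn}/\mathrm{dn}$ is strictly decreasing on $[0,K]$. Hence $1=a_0>\dots>a_N=0$, and the points $C_k$ move counterclockwise within the first quadrant.

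The next result says that the polygonal line $P_0\dots P_N$ touches the unit circle at the points $C_k$ and has its vertices on an ellipse. For $\mu=0$ it is part of a regular $(4N+2)$-gon.

**Proposition 3.** *For $k=0,\dots,N$,*

$$\|P_k\|^2=1+r_k^2,\qquad cr_k^2+\mu a_k^2=ct^2+\mu. \tag{14}$$

*For $k=1,\dots,N$ there is a unit vector $\tau_k$ orthogonal to $C_k$ such that*

$$P_{k-1}=C_k-r_{k-1}\tau_k,\qquad P_k=C_k+r_k\tau_k. \tag{15}$$

*Proof.* Expressing all squares through $\mathrm{sn}^2$ gives

$$\mathrm{dn}_1^2\mathrm{cn}_i^2+\kappa'^2\mathrm{sn}_i^2-\mathrm{cn}_1^2\mathrm{dn}_i^2=\kappa'^2\mathrm{sn}_1^2,$$

which is the first identity in (14). By (6), $\mu/c=\kappa^2\mathrm{sn}_1^2/\mathrm{dn}_1^2$. Since $\kappa'^2+\kappa^2\mathrm{cn}_i^2=\mathrm{dn}_i^2$, we get $cr_k^2+\mu a_k^2=c\,\mathrm{sn}_1^2/\mathrm{cn}_1^2$. By (7), this is the second identity.

Next, (5) with $i=2k$ gives

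$$\frac{r_kP_{k-1}+r_{k-1}P_k}{r_{k-1}+r_k}
=\frac{\mathrm{dn}_{2k-1}P_{k-1}+\mathrm{dn}_{2k+1}P_k}{\mathrm{dn}_{2k-1}+\mathrm{dn}_{2k+1}}=C_k.$$

So (15) holds with $\tau_k=(P_k-P_{k-1})/(r_{k-1}+r_k)$. Inserting (15) in the first identity of (14) yields

$$2C_k^T\tau_k=r_{k-1}(\|\tau_k\|^2-1)=-r_k(\|\tau_k\|^2-1).$$

As $r_{k-1},r_k>0$, we conclude that $\|\tau_k\|=1$ and $C_k^T\tau_k=0$. □

We now take $d=2$ and

$$X_k=\frac{P_k-C_0}{t},\qquad Z_k=\frac{C_k-C_0}{t},\qquad \rho_k=\frac{r_k}{t},\qquad \nu=\mu t^2. \tag{16}$$

**Proposition 4.** *The parameters (16) are admissible, and*

$$C_0^T\omega_k=-t\alpha_k,\qquad C_0^T\eta_k=-t\beta_k,\qquad t^2\sum_{k=1}^N\alpha_k=1,\qquad t^2\sum_{k=1}^N\beta_k\le1. \tag{17}$$

*Proof.* We have $X_0=(0,1)$, $Z_0=0$ and $\rho_0=1$. By (15), $\omega_k=\delta_k\tau_k$ and $Z_k-X_{k-1}=\rho_{k-1}\tau_k$. This gives $\|\omega_k\|=\delta_k$ and (9).

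By (15) and the value of $P_0$, we have $P_{k-1}^TC_{k-1}=P_{k-1}^TC_k=1$. Therefore

$$(P_{k-1}-C_{k-1})^T(C_k-C_{k-1})=1-C_{k-1}^TC_k=\tfrac12\|C_k-C_{k-1}\|^2,$$

which is (8).

Since $C_k^T\omega_k=0$ and $P_{k-1}^T\eta_k=0$, the first two relations in (17) follow from the definitions of $\alpha_k$ and $\beta_k$. Summing them gives

$$t^2\sigma_k=1-a_k,\qquad t^2\sum_{k=1}^N\beta_k=1-C_0^TC_N.$$

This proves $\alpha_k>0$ and the rest of (17).

Every $\eta_k$ has a negative first coordinate and a positive second coordinate. Thus $\eta_k\neq0$ and $Z_{k-1}^T\eta_k=\sum_{j<k}\eta_j^T\eta_k\ge0$. Finally, by (14),

$$t^2(c\rho_k^2+\nu\sigma_k^2-2\mu\sigma_k)=cr_k^2+\mu(1-a_k)^2-2\mu(1-a_k)=ct^2,$$

which is (10). □

**Theorem 1.** *Let Algorithm 1 be applied to Problem (2) with $c\ge\|A\|^2$ and the parameters (16). Then*

$$F(\bar x)-F(x^\star)\le\Gamma_N\|x^0-x^\star\|^2.$$

*Proof.* By (17), $\bar x=t^2\sum_k\alpha_kz^k$ is a convex combination of the $z^k$, and $\bar x-x^\star=t^2\tilde v^N$. Also by (17), the point

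$$\bar s=s^\star+t^2\sum_k\beta_k\tilde s^k$$

is a convex combination of $s^\star$ and the $s^k$.

Put $\Delta=A(\bar x-x^\star)-(\bar s-s^\star)$. We have

$$\tilde W^N=A(x^0-x^\star)X_0^T+\sum_k\big(A\tilde z^k\omega_k^T-\tilde s^k\eta_k^T\big)$$

and $X_0^TC_0=0$. So (17) gives $\Delta=-t\tilde W^NC_0$, and hence

$$\|\Delta\|^2+\mu\|\bar x-x^\star\|^2\le t^2\,\Theta(\tilde W^N,\tilde u^N,\tilde v^N). \tag{18}$$

The value $F(\bar x)$ is at most the objective of (3) at $(\bar x,\bar s)$. Expanding around $(x^\star,s^\star)$ and using (4), we get

$$\begin{aligned}
F(\bar x)-F(x^\star)\le{}&\tfrac12\|\Delta\|^2+\tfrac\mu2\|\bar x-x^\star\|^2\\
&+\big[h(\bar x)-h(x^\star)-(p^\star)^T(\bar x-x^\star)\big]\\
&+\big[\chi(\bar s)-\chi(s^\star)-(y^\star)^T(\bar s-s^\star)\big].
\end{aligned}$$

By Jensen's inequality and $h(z^k)-h(x^\star)\le(p^k)^T\tilde z^k$, the first bracket is at most $t^2\sum_k\alpha_k(\tilde p^k)^T\tilde z^k$. In the same way, the second is at most $t^2\sum_k\beta_k(\tilde y^k)^T\tilde s^k$. Together with (18) and (13), this gives

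$$F(\bar x)-F(x^\star)\le\tfrac12ct^2\|x^0-x^\star\|^2.\qquad\square$$

### 3.3 A Chebyshev rule and safe variable fixing

The second rule does not depend on $N$. Define $\varphi\ge0$ by $\sinh^2\varphi=\mu/c$. Take $d=1$, $\nu=0$ and

$$X_k=\frac{\sinh(2k+1)\varphi}{\sinh\varphi},\qquad \rho_k=\frac{\cosh(2k+1)\varphi}{\cosh\varphi},\qquad Z_k=X_k-\rho_k, \tag{19}$$

with $X_k=2k+1$ when $\mu=0$. Let $T_k$ be the Chebyshev polynomial of the first kind of degree $k$.

**Theorem 2.** *The parameters (19) are admissible. If Algorithm 1 is applied to Problem (2) with these parameters and $c\ge\|A\|^2$, then for every $k\ge1$*

$$\|z^k-x^\star\|\le\frac{\|x^0-x^\star\|}{T_k(1+2\mu/c)},\qquad
\|y^k-y^\star\|\le\frac{\sqrt c\,\|x^0-x^\star\|}{X_{k-1}}\le\frac{\sqrt c\,\|x^0-x^\star\|}{2k-1}.$$

*Proof.* The hyperbolic addition formulas give

$$\omega_k=\delta_k=2\cosh2k\varphi=2T_k(1+2\mu/c),\qquad \rho_k-\rho_{k-1}=2Z_k\sinh^2\varphi.$$

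Hence $Z_k=X_{k-1}+\rho_{k-1}>0$ and $\eta_k=2\rho_{k-1}$, which imply (8), (9) and the sign conditions. Moreover, $c(\rho_k^2-\rho_{k-1}^2)=2\mu Z_k\delta_k=2\mu\alpha_k$, which gives (10).

In the seminorm $\Theta^{1/2}$, the triples $(\tilde W^k,\tilde u^k,0)$ and $(\tilde V^k,-\tilde u^{k-1},0)$ have length at most $\sqrt c\,\|x^0-x^\star\|$, by Proposition 2. Their difference is $\delta_k(A\tilde z^k,\tilde z^k,0)$, which has length $\delta_k\sqrt c\,\|\tilde z^k\|$. The triangle inequality proves the first bound.

For the second, (11) gives $X_{k-1}\tilde y^k=\frac12(\tilde W^{k-1}+\tilde V^k)$, and Proposition 2 applies again. Finally, $X_{k-1}\ge2k-1$ because every $\omega_j\ge2$. □

The first estimate is the Chebyshev bound for a linear system with spectrum in $[\mu,c+\mu]$.

The second gives a variable fixing rule for Problem (1) when $R$ is known. Let $(A)_i$ be the $i$th column of $A$. All solutions share the residual $y^\star$, and $x_i^\star\ne0$ implies $|(A)_i^Ty^\star|=\lambda$. So $x_i$ is zero in every solution as soon as

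$$|(A)_i^Ty^k|+\frac{\sqrt c\,R\,\|(A)_i\|}{2k-1}<\lambda.$$

For $k\ge2$ this test needs no extra product. Indeed, the vectors multiplied by $A^T$ in (12) at iterations $k-1$ and $k$ add up to $2(W^{k-1}+V^k)=4(2k-1)y^k$.

Once the test is passed, we may impose $z_i=0$ in Step 2 and stop computing the $i$th gradient component. Theorem 2 remains valid, because the added constraint holds at $x^\star$ and so preserves $(\tilde p^k)^T\tilde z^k\ge0$.

## 4 Lower bounds

In this section $\ell(r)=\frac12\|r-b\|^2$. A deterministic method receives the dimensions and $c,\mu,R,x^0$, and returns a point $\hat x$. We consider two models.

- In the *product model*, the method knows $b$ and $h$. It accesses $A$ through at most $N$ products with $A^T$ and at most $N'$ products with $A$. Here $N'$ is arbitrary but independent of the dimensions.
- In the *proximal model*, the method knows $A$ and $b$, and may factorize matrices or solve linear systems freely. It accesses $h$ through at most $N$ proximal steps, with points and step sizes of its choice.

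Algorithm 1 belongs to both models. In the proofs we take $c=1$, after dividing $F$ by $c$. We may also prescribe any convenient value of $R$, after rescaling $x$.

### 4.1 The test function

**Proposition 5.** *Let $c=1$. There exist a symmetric tridiagonal matrix $H$ of order $N+1$ with $0\preceq H\preceq I$, a number $\gamma$, and a unit vector $\zeta$ with positive entries, such that the function*

$$\psi(\xi)=\tfrac12\xi^T(H+\mu I)\xi-\gamma\xi_1$$

*satisfies $\nabla\psi(\zeta)=-t^2\zeta$, and $\psi(\xi)\ge\psi(\zeta)+\Gamma_N$ whenever $\xi_{N+1}=0$.*

*Proof.* Define $J$ on $\mathbb R^{2N+1}$ by

$$(J\xi)_i=\tfrac12D_i(\xi_{i-1}+\xi_{i+1}),\qquad\text{with }\xi_0=0,\quad\xi_{2N+2}=\xi_{2N}.$$

It is self-adjoint for the inner product $\langle\cdot,\cdot\rangle$ with weights $1/D_i$ for $i\le2N$ and $1/(2D_{2N+1})$ for the last index. Its entries are nonnegative, and by (5) the positive vector $(\mathrm{sn}_i)$ is an eigenvector. So its spectral radius is the corresponding eigenvalue $\mathrm{cn}_1\mathrm{dn}_1$.

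The space of vectors supported on the $N+1$ odd indices is invariant under $J^2$. On this space put

$$H=I-\frac{J^2}{\mathrm{cn}_1^2\mathrm{dn}_1^2}.$$

Then $H$ is tridiagonal and self-adjoint, with $0\preceq H\preceq I$.

For odd $i$ let $\zeta_i=\mathrm{dn}_i/\mathrm{dn}_1$ and $\bar\xi_i=\mathrm{cn}_i/\mathrm{cn}_1$. Both vectors have first entry 1, and the last entry of $\bar\xi$ is 0. By (5), $(J\zeta)_i=\mathrm{dn}_i$ and $(J\bar\xi)_i=\mathrm{cn}_i$ for even $i$. We apply $J$ once more, noting that the terms $\mathrm{dn}_0=\mathrm{cn}_0=1$ are missing from the first row. This gives

$$J^2\zeta=\mathrm{dn}_1^2\,\zeta-\tfrac12D_1e_1,\qquad J^2\bar\xi=\mathrm{cn}_1^2\,\bar\xi-\tfrac12D_1e_1,$$

where $e_1$ is the first coordinate vector and the second equation holds in all entries but the last.

By (6), $1+\mu=1/\mathrm{dn}_1^2$. With $\gamma_0=D_1/(2\mathrm{cn}_1^2\mathrm{dn}_1^2)$ and (7), we obtain

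$$(H+\mu I)\zeta=\gamma_0e_1-t^2\zeta,\qquad (H+\mu I)\bar\xi=\gamma_0e_1,$$

with the same exception in the second equation.

Thus $\bar\xi$ minimizes the convex function $\frac12\langle\xi,(H+\mu I)\xi\rangle-\gamma_0\langle e_1,\xi\rangle$ among vectors with last entry zero. The values of this function at $\bar\xi$ and at $\zeta$ are

$$-\tfrac12\gamma_0\langle e_1,e_1\rangle\qquad\text{and}\qquad-\tfrac12\gamma_0\langle e_1,e_1\rangle-\tfrac12t^2\langle\zeta,\zeta\rangle.$$

Its gradient at $\zeta$ is $-t^2\zeta$. To finish, we scale the coordinates so that the inner product is Euclidean, and divide $\zeta$ and the linear term by $\|\zeta\|$. □

We next write a perturbation of $\psi$ in least-squares form. For $0<\varepsilon<\frac12$ let $H_\varepsilon=(1-2\varepsilon)H+\varepsilon I$, so that $\varepsilon I\preceq H_\varepsilon\preceq(1-\varepsilon)I$. Cholesky factorization, in reverse and in natural order, gives

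$$H_\varepsilon=G^TG,\qquad I-H_\varepsilon=\hat G^T\hat G,$$

with $G$ lower bidiagonal, $\hat G$ upper bidiagonal, and both nonsingular. With $\beta=(1-2\varepsilon)\gamma/G_{11}$, define

$$\psi_\varepsilon(\xi)=\tfrac12\|G\xi-\beta e_1\|^2-\tfrac12\beta^2+\tfrac\mu2\|\xi\|^2=(1-2\varepsilon)\psi(\xi)+\varepsilon(\tfrac12+\mu)\|\xi\|^2.$$

By Proposition 5,

$$\xi_{N+1}=0\quad\Longrightarrow\quad\psi_\varepsilon(\xi)-\psi_\varepsilon(\zeta)\ge\Gamma_N-O(\varepsilon). \tag{20}$$

Here and below, the constants in $O(\cdot)$ depend only on $N$ and $\mu$.

### 4.2 Counting matrix-vector products

**Theorem 3.** *Let $c,R>0$, $\mu\ge0$, $N\ge1$ and $0<\varrho<1$. Consider any deterministic method in the product model.*

*(a) There is an instance with $h=\lambda\|\cdot\|_1$, $\lambda>0$, $\|A\|^2\le c$ and a starting point with $\|x^0-x^\star\|\le R$, on which*

$$F(\hat x)-F(x^\star)\ge\varrho\,\Gamma_NR^2.$$

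*(b) If $\mu>0$, there is an instance with $h=0$, $\|A\|^2\le c$, $x^0=0$ and $\|x^\star\|\le R$, on which*

$$\|\hat x-x^\star\|\ge\frac{\varrho R}{T_N(1+2\mu/c)}.$$

*Proof.* (a) Split the coordinates of $\mathbb R^n$ into $N+1$ groups of size $M\ge2(N'+2)/\varepsilon^4$. Let $x^0$ be equal to $\zeta_k$ throughout group $k$, and let $\lambda=t^2$. Set

$$A=\begin{pmatrix}YGU^T\\ \sqrt\varepsilon\,I\end{pmatrix},\qquad
b=\begin{pmatrix}-\beta Y_1\\ \sqrt\varepsilon\,x^0+(\lambda\mathbf 1+\mu x^0)/\sqrt\varepsilon\end{pmatrix},$$

where $\mathbf 1$ is the vector of ones. The matrices $Y\in\mathbb R^{(2N+1)\times(N+1)}$ and $U\in\mathbb R^{n\times(N+1)}$ have orthonormal columns $Y_k$ and $U_k$. The column $U_k$ is supported on group $k$, and $U^Tx^0=0$. Then $A^TA=UH_\varepsilon U^T+\varepsilon I\preceq I$.

*Choice of the columns.* We fix $Y_1$ in advance and choose the other columns while the method runs. After $j$ products with $A^T$, the columns $U_1,\dots,U_j$ and $Y_1,\dots,Y_{j+1}$ have been fixed. Each new $U_k$ is chosen orthogonal to $x^0$ and to all vectors submitted to $A$ so far. Each new $Y_k$ is chosen orthogonal to the earlier columns and to the upper parts of all vectors submitted to $A^T$ so far.

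Since $G$ is lower bidiagonal, a product with $A$ then depends only on columns already fixed. The next product with $A^T$ depends only on these and on $U_{j+1}$. At that moment we fix $U_{j+1}$ and $Y_{j+2}$. When the method stops, we fix the remaining columns, taking the remaining $U_k$ orthogonal to $\hat x$ as well. All answers agree with the final matrix $A$, and

$$U_{N+1}^T(x^0-\hat x)=0. \tag{21}$$

Each $U_k$ has to be orthogonal to a subspace of $\mathbb R^M$ of dimension at most $N'+2$. Let $\Pi$ be the orthogonal projector onto this subspace. Taking the trace shows that $\|\Pi e_i\|^2\le(N'+2)/M$ for some index $i=i_k$ of the group. We choose $U_k$ to be $(I-\Pi)e_i$, normalized. Then

$$\|U_k-e_{i_k}\|^2\le2\|\Pi e_i\|^2\le\varepsilon^4.$$

The groups are disjoint, so $\|U-E\|\le\varepsilon^2$, where $E=(e_{i_1},\dots,e_{i_{N+1}})$.

*Estimate of the error.* Put $w=x^0-x$. Up to an additive constant, which we drop,

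$$F=\psi_\varepsilon(U^Tw)+\frac\mu2\big(\|w\|^2-\|U^Tw\|^2\big)+\frac\varepsilon2\|w\|^2+2\lambda\sum_i\max\{w_i-x_i^0,0\}. \tag{22}$$

The last three terms are nonnegative. By (20) and (21), $F(\hat x)\ge\psi_\varepsilon(\zeta)+\Gamma_N-O(\varepsilon)$. At $w^\circ=E\zeta$ the last term vanishes, and (22) equals $\psi_\varepsilon(\zeta)+O(\varepsilon)$. Hence

$$F(\hat x)-F(x^\star)\ge\Gamma_N-O(\varepsilon).$$

*Estimate of the distance.* If $U$ is replaced by $E$, the gradient of the smooth part of (22) at $w^\circ$ is

$$E\big(\nabla\psi_\varepsilon(\zeta)+\varepsilon\zeta\big)=-E\big(t^2\zeta+O(\varepsilon)\big).$$

Since $0<\zeta_k\le1$ and $\lambda=t^2$, this vector lies in $-E[0,2\lambda]^{N+1}$ for small $\varepsilon$. It is therefore cancelled by a subgradient of the last term of (22).

For the actual $U$, it follows that (22) has a subgradient of norm $O(\varepsilon^2)$ at $w^\circ$. As (22) is $\varepsilon$-strongly convex, its minimizer lies within $O(\varepsilon)$ of the unit vector $w^\circ$. So $R=1+O(\varepsilon)$ is a valid radius that can be fixed in advance. Taking $\varepsilon$ small proves (a).

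(b) We use the classical extremal example for Chebyshev polynomials. Let $L_0,\dots,L_N$ be the Lagrange polynomials for the nodes $\lambda_j=\frac12(1-\cos\frac{j\pi}N)$. Both $L_j(-\mu)$ and $T_N(1-2\lambda_j)=(-1)^j$ have sign $(-1)^j$. Therefore

$$\sum_j|L_j(-\mu)|=T_N(1+2\mu)=:T.$$

Let $H=\operatorname{diag}(\lambda_j)$, and let $\xi^\star$ be the unit vector with entries $(|L_j(-\mu)|/T)^{1/2}$. For a polynomial $f$ of degree at most $N$ with $f(-\mu)=1$, the Cauchy-Schwarz inequality gives

$$1=\sum_jf(\lambda_j)L_j(-\mu)\le T\,\|f(H)\xi^\star\|.$$

The vector $(H+\mu I)\xi^\star$ has no zero entry and the nodes are distinct, so it generates a full Lanczos basis. In this basis $H$ is tridiagonal and $(H+\mu I)\xi^\star=\gamma e_1$ for some $\gamma$. The difference between $\xi^\star$ and any combination of the first $N$ basis vectors has the form $f(H)\xi^\star$, with $f$ as above. Hence the last coordinate of $\xi^\star$ has absolute value at least $1/T$.

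We now repeat the construction of (a) with this $H$ and $\gamma$, and with $\lambda=0$ and $x^0=0$. The minimizer of (22) is $U\xi_\varepsilon$, where $\xi_\varepsilon$ does not depend on $U$ and tends to $\xi^\star$ as $\varepsilon\to0$. By (21), $\|\hat x-x^\star\|\ge|(\xi_\varepsilon)_{N+1}|$. Taking $R=\|\xi_\varepsilon\|$ and $\varepsilon$ small proves (b). □

For $\mu=0$, part (a) concerns Problem (1) itself. Appending zero columns to $A$ gives instances with $m<n$.

### 4.3 Counting proximal steps

**Theorem 4.** *Let $c,R>0$, $\mu\ge0$, $N\ge1$ and $0<\varrho<1$. For every deterministic method in the proximal model there is an instance with $A=\sqrt c\,(I\ \ 0)$, $x^0=0$, $\|x^\star\|\le R$ and $h$ the indicator function of a compact convex set, on which*

$$F(\hat x)-F(x^\star)\ge\varrho\,\Gamma_NR^2.$$

*Proof.* Take $c=R=1$, $m=2N+2$ and $n=2m$, and use the matrices of Section 4.1. Let $Y,\hat Y\in\mathbb R^{m\times(N+1)}$ have orthonormal columns, with $Y_1$ fixed in advance. Set

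$$b=\beta Y_1,\qquad S=\begin{pmatrix}YG\\ \hat Y\hat G\end{pmatrix}.$$

Then $S^TS=I$. Let $h$ be the indicator function of $\{S\xi:\|\xi\|\le1\}$. On this set $F(S\xi)=\psi_\varepsilon(\xi)+\beta^2/2$, and $\|x^\star\|\le1$. For every step size, the proximal map of $h$ is

$$w\mapsto\frac{SS^Tw}{\max\{1,\|S^Tw\|\}}.$$

Before the $k$th query, the columns $Y_1,\dots,Y_k$ and $\hat Y_1,\dots,\hat Y_{k-1}$ have been fixed. Every later column of $Y$ will be orthogonal to the upper halves of the first $k$ query points. Every later column of $\hat Y$ will be orthogonal to their lower halves.

For the $k$th query $w$, the bidiagonal structure shows that $S^Tw$ is supported on the first $k$ coordinates and is determined by the fixed columns. The answer involves only two new columns, $Y_{k+1}$ and $\hat Y_k$, which we fix at this point.

When the method stops, we fix the remaining columns, choosing $\hat Y_{N+1}$ orthogonal to the lower half of $\hat x$ as well. No column is subject to more than $2N+1$ orthogonality conditions, so all these choices are possible.

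If $F(\hat x)=+\infty$ there is nothing to prove. Otherwise $\hat x=S\xi$, and the choice of $\hat Y_{N+1}$ gives

$$0=(\hat G\xi)_{N+1}=\hat G_{N+1,N+1}\,\xi_{N+1}.$$

Since $S\zeta$ is feasible, (20) yields $F(\hat x)-F(x^\star)\ge\Gamma_N-O(\varepsilon)$. □

## 5 Conclusions

We have shown that $\Gamma_NR^2$ is the exact deterministic worst-case objective error for regularized least-squares in high dimension, for every $N\ge1$ and $\mu\ge0$. A two-block Gauss-Seidel iteration with the per-step cost of iterative shrinkage attains it. Over general convex regularizers, the guarantee cannot be improved by unlimited work on the regularizer, nor by exact linear solves such as those used in alternating direction methods. Least-squares is also a worst case among convex losses with 1-Lipschitz gradient, when their proximal maps are available.

Some questions are not settled here. The lower bounds do not cover randomized methods or a fixed small dimension. The ℓ₁ instance in Theorem 3 uses a nonzero starting point, so the exact constant for Problem (1) started at the origin may be smaller. Finally, all our results are worst-case guarantees with $c$ known, and we have not tested the algorithm numerically.
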